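# On the limits of support recovery in group-sparse autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence analysis of shallow group-sparse autoencoders starts from a guarantee that the encoder activates exactly the groups present in its input. It has been argued that this guarantee is easier to obtain with a Group ReLU than with an ordinary ReLU. We determine how far it can be pushed with either activation, optimizing over all dictionaries and all weights. Suppose that at most $\gamma$ groups are active, each of size $d$ and unit norm, and that the number of groups is large but subexponential in $d$. As $d$ and $\gamma$ grow, the least input dimension in which a Group ReLU recovers every support is $(4+o(1))\gamma^2d$. For arbitrary elementwise activations with $w$ units per group, where $d\le w\le e^d$, it is of order $\gamma^2d^2/\log(2w/d)$. An elementwise encoder therefore loses a factor $d$ at equal width, and needs width exponential in $d$ to come within a constant factor of the Group ReLU. We also find the exact leading constant for elementwise encoders over a wide range of widths, and the optimal order for every intermediate block size.

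## 1 Introduction

Unfolding an iterative sparse coding algorithm gives a network whose weights have a meaning in a generative model (Gregor and LeCun, 2010). The shallowest such network is an autoencoder with one thresholding layer, and its analysis usually has two steps (Arora et al., 2015; Rangamani et al., 2018; Nguyen et al., 2019). One first shows that the encoder finds the support of the latent code. One then studies the gradient on the event that it does.

Theodosis et al. (2021) carried this program over to codes whose nonzero entries come in groups. Their activation, the *Group ReLU*, thresholds the norm of a block of units. They show that it recovers the support of every code with at most $\log n$ active groups of bounded norms, where $n$ is the input dimension, provided that the dictionary is sufficiently incoherent and the weights are close to it. They also observe that an elementwise encoder recovers supports less often in simulations, and attribute this to its need for bounds on individual entries. The same design choice has since reappeared in interpretability, where block activations are used to detect multi-dimensional features (Dalili and Mahdavi, 2026; Fel et al., 2026).

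A comparison of sufficient conditions does not show that the elementwise encoder is weaker. It might catch up with untied weights, another nonlinearity, or more units. The strongest lower bound we know of for a thresholding layer, due to Garg et al. (2026), concerns scalar features with one unit each, so it involves neither the group size nor the width.

We therefore ask: *in what dimension can one layer recover every group support, and how does the answer depend on its activation and its width?* Our contributions are the following.

**The limit of the Group ReLU.** For highly overcomplete dictionaries and unit-norm groups of large size $d$, the number of active groups can be raised from $\log n$ to $(\frac12+o(1))\sqrt{n/d}$, and no further (Theorem 2).

**A tradeoff between dimension and width.** With $\gamma$ active groups and $w$ blocks of size $r$ per group, the optimal dimension has order $\gamma^2d^2/\min\{d,\,r+\log(1+w/d)\}$ (Theorem 1). For $r=1$ the lower bound holds for every activation function.

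**An exponential separation.** There are dictionaries on which the Group ReLU succeeds with $d$ units per group, while every elementwise encoder needs $e^{\Omega(d)}$ (Corollary 1). This happens already for clustering, where $\gamma=1$.

**The exact cost of elementwise activations.** We express the leading constant of the tradeoff through the angle at which $w$ caps can cover a sphere (Theorem 3).

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. For a vector $b$ divided into groups $b_h$, we write $\|b\|_{2,1}=\sum_h\|b_h\|$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $f\sim g$ means $f/g\to1$.

## 2 Group-sparsity and support recovery

### 2.1 Group-sparse generative model

A dictionary is a matrix $A=[A_1\ \cdots\ A_\Gamma]\in\mathbb R^{n\times m}$ with $\Gamma$ groups of $d$ columns, so that $m=\Gamma d$. We write $A_{-g}$ for $A$ with group $g$ deleted. The observations are

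$$y=Ax=\sum_{g\in S}A_gx_g,\qquad S=\{g:x_g\ne0\}.$$

As in Theodosis et al. (2021), we require $|S|\le\gamma$ and $B_{\min}\le\|x_g\|\le B_{\max}$ for $g\in S$. Only the ratio $\kappa=B_{\max}/B_{\min}$ matters. We therefore call a code *admissible* if it has at most $\gamma$ nonzero groups, each with norm in $[1/\kappa,1]$.

### 2.2 Recovery by the Group ReLU

The Group ReLU is $\sigma_\lambda(v)=(1-\lambda/\|v\|)_+\,v$, with $\sigma_\lambda(0)=0$. The *tied* encoder outputs $\sigma_\lambda(A_g^Ty)$ for each $g$. Suppose that each $A_g$ has orthonormal columns, and let $\mu=\max_{g\ne h}\|A_g^TA_h\|$. The triangle inequality gives

$$\|A_g^Ty\|\le\gamma\mu\quad(g\notin S),\qquad\qquad \|A_g^Ty\|\ge1/\kappa-\gamma\mu\quad(g\in S).\tag{1}$$

Hence one threshold $\lambda$ recovers the support of every admissible code whenever

$$2\kappa\gamma\mu<1.\tag{2}$$

This is the argument behind Lemma 1 of Theodosis et al. (2021), specialized to exact weights. We keep its conclusion as the goal and drop all of its hypotheses on the dictionary and the weights.

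## 3 Shallow encoders and their limits

### 3.1 Shallow encoders

A *gate of size $r$* is a map $y\mapsto\phi(W^Ty)$, where $W\in\mathbb R^{n\times r}$ and $\phi:\mathbb R^r\to\mathbb R^r$. Any bias is part of $\phi$. The gate *fires* when its output is nonzero and is *silent* otherwise. An *encoder* is a finite collection of gates, each labeled with a group. It is *elementwise* if $r=1$.

The encoder **recovers supports** if, for every admissible $x$ and every $g$,

$$x_g\ne0\iff\text{some gate labeled $g$ fires at }Ax.$$

Any one of its gates may announce a group, and any number may fire together. We do not ask the outputs to approximate $x$.

### 3.2 Theoretical analysis

We first describe inputs on which the gates of a group must be silent. We then show that, in low dimension, the group produces a signal that none of its gates can distinguish from these inputs.

**Assumptions.**

1. *Parameters:* $d\ge2$, $1\le\gamma<\Gamma$, $1\le r\le d$ and $w\ge d/r$ are integers.
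2. *Activations:* Each gate has its own $\phi$. For $r=1$ it is an arbitrary function. For $r\ge2$ its zero set is convex, as it is for the Group ReLU and for block hard thresholding.
3. *Width:* There are at most $w\Gamma$ gates, all of size $r$. The number $w_g$ labeled $g$ may depend on $g$.

Let $n_{r,w}$ be the least $n$ for which some dictionary and some such encoder recover supports. Let $n_{\rm grp}$ be the least $n$ when each group instead has a single Group ReLU block, of any size, applied to any affine function of $y$. A lower bound on these numbers applies to every dictionary and to the outcome of every training procedure.

**Silent inputs.** For an integer $j\ge0$, put

$$K_j=\{b\in(\mathbb R^d)^{\Gamma-1}:\ \max_h\|b_h\|\le1,\ \|b\|_{2,1}\le j\}.$$

**Proposition 1 (Silent set).**

(a) *Every $b\in K_j$ is the mean of a random vector with finitely many values, each having at most $j$ nonzero groups, all of unit norm.*

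(b) *If an encoder recovers supports, every gate labeled $g$ is silent on $A_{-g}K_\gamma$.*

(c) *If such a gate has weights $W$ and fires at $A_{-g}b$, then $\|Pb\|>\varrho:=\min\{1,\gamma/\sqrt\Gamma\}$, where $P$ is the orthogonal projector onto the range of $A_{-g}^TW$.*

**Imitating a group.** Let $\Pi$ be the orthogonal projector onto the row space of $A$, with $d\times d$ blocks $\Pi_{gh}$. The number $q_g=d/\operatorname{tr}\Pi_{gg}-1$ measures how easily the other groups reproduce the signals of group $g$.

**Proposition 2 (Imitation).** *Suppose that distinct admissible supports never produce the same observation.*

(a) *For each $g$, the eigenvalues $\pi_1,\dots,\pi_d$ of $\Pi_{gg}$ lie in $(0,1]$, and there are matrices $X$ and $F$ with $d$ columns such that*

$$A_gX=A_{-g}F,\qquad \|F\|\le1,\qquad X^TX=\operatorname{diag}(1/\pi_j-1).$$

(b) *Some group has $1+q_g\ge m/n$. Under Assumption 3, for every $\epsilon\in(0,1]$ some group has both $1+q_g\ge\frac{m}{(1+\epsilon)n}$ and $w_g\le2w/\epsilon$.*

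Each gate sees the imitation only through a projection of rank at most $r$. The next lemma makes all these projections small at once.

**Lemma 1 (Avoiding every gate).** *Let $X^TX=\operatorname{diag}(1/\pi_j-1)$ with $\pi_1,\dots,\pi_d\in(0,1]$. Let $q=d/\sum_j\pi_j-1$ and $0<\epsilon\le\min\{q,1/2\}$. A standard Gaussian $\xi\in\mathbb R^d$ satisfies*

$$\|X\xi\|^2>(1-\epsilon)qd\tag{3}$$

*with probability at least $1-e^{-\epsilon^2d/4}$. Moreover, for any matrices $M_1,\dots,M_{w'}$ with $d$ columns, rank at most $r$ and norm at most $1$, some $\xi$ satisfies both (3) and*

$$\max_i\|M_i\xi\|\le\sqrt r+\sqrt{2\log\Big(1+\frac{8w'}{\epsilon^2d}\Big)}.\tag{4}$$

These three statements are proved in Appendix A.

**The tradeoff.** Combining them gives our first main result, proved in Appendix B.

**Theorem 1 (Dimension versus width).** *Let*

$$k=\min\{d,\ r+\log(1+w/d)\},\qquad D=\kappa^2\gamma^2d/k.$$

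*Then*

$$c\min\{m,\ Dd\}\ \le\ n_{r,w}\ \le\ \min\{m,\ CD(d+\log\Gamma)\}.$$

*If $D\ge C$ and $\Gamma\ge D^3$, then also $n_{r,w}\ge cD\log\Gamma/\log D$.*

The bounds agree up to an absolute constant when $\log\Gamma\le d$. For larger $\Gamma$ and $D\ge C$, they agree up to a factor $O(\log D)$. The block size enters $k$ linearly, while the width enters only through its logarithm.

**Corollary 1 (Exponential separation).** *Let $C\kappa^2\gamma^2\le\Gamma\le e^d$. In dimension $n=O(\kappa^2\gamma^2d)$ there is a dictionary with orthonormal groups that satisfies (2), so the tied Group ReLU recovers supports with $d$ units per group. On this dictionary, and on every other of the same size, an elementwise encoder needs $e^{\Omega(d)}$ units per group on average.*

**Exact constants.** In the next two theorems, proved in Appendix C, all parameters may vary with $d$.

**Theorem 2 (Group ReLU).** *For all $\gamma\ge2$,*

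$$\frac1{n_{\rm grp}}\le\frac1m+\frac1{4\kappa^2(\gamma-1)^2d}.\tag{5}$$

*The same bound holds for any rule that declares $g$ active exactly when a polynomial $Q_g(y)$ of degree at most two is positive. If $d,\gamma\to\infty$ and $\log\Gamma=o(d)$, then*

$$\frac1{n_{\rm grp}}\sim\frac1m+\frac1{4\kappa^2\gamma^2d},$$

*and the tied encoder attains this on a dictionary with orthonormal groups.*

For $n<m$, inequality (5) says that

$$\gamma\le1+\frac1{2\kappa}\sqrt{\frac{n/d}{1-n/m}}.$$

This is the limit on any improvement of the condition $\gamma\le\log n$.

**Theorem 3 (Elementwise activations).** *Let $d\to\infty$, $w/d\to\infty$ and $\log\Gamma=o(d)$. Assume either that $\log w=o(d)$, or that $\log w=o(\gamma)$ and $\gamma^2=o(\Gamma)$. Then*

$$\frac1{n_{1,w}}\sim\frac1m+\frac1{\kappa^2\gamma^2d}\left(\frac{\theta}{1+\theta}\right)^2,\qquad\text{where }\ \theta=\sqrt{1-(d/w)^{2/d}},$$

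*and ordinary ReLUs attain this.*

The number $\theta$ is, asymptotically, the largest correlation that $w$ unit vectors can guarantee with every direction in $\mathbb R^d$. If interference has size $s$, a unit needs a threshold of $s$. The weakest signal has norm $1/\kappa-s$, and the best unit sees a fraction $\theta$ of it. The formula expresses the resulting condition $\theta(1/\kappa-s)>s$, and the Group ReLU corresponds to $\theta=1$.

**Comparison with prior work.**

**(a)** Garg et al. (2026) prove that reading $\Gamma$ scalar features of sparsity $\gamma$, with one unit per feature, takes dimension $\Omega(\gamma^2\log(\Gamma/\gamma)/\log\gamma)$ for large $\Gamma$. They show that $O(\gamma^2\log\Gamma)$ suffices. Their lower bound cannot be applied with sparsity $\gamma d$, since our supports are unions of groups and no coordinate has to be recovered. The last claim of Theorem 1 uses their combination of Turán's theorem with the rank bound of Alon (2003), and Lemma 1 supplies the extra factor $d/k$. Our other lower bounds lose no logarithm. Ivanitskiy et al. (2026) study worst-case support recovery by a tied ReLU layer for Gaussian and equiangular frames, again with scalar features.

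**(b)** Eldar et al. (2010) compare sufficient conditions for block and ordinary sparse recovery, and Bajwa and Mixon (2012) analyze one-step group thresholding. The block Welch bound (see Calderbank et al., 2015) already shows that condition (2) cannot certify more than order $\sqrt{n/d}$ groups when $m\ge2n$. Theorem 2 bounds the encoder itself, whatever its weights. The trace count in Proposition 2(b) is in the spirit of the Welch bound.

**(c)** Dalili and Mahdavi (2026) show by a covering argument that reconstructing a $d$-dimensional feature from few active atoms can require exponentially many atoms. Their obstruction disappears once $d$ atoms may be active together. Ours comes from interference between groups and allows any number of active units.

**(d)** The term $\log(w/d)$ is familiar from the approximation of a ball by polytopes (Bárány and Füredi, 1988; Carl and Pajor, 1988; Gluskin, 1989). Lemma 1 adapts Gluskin's Gaussian argument. The random codes in Appendix C follow Maurey's empirical method (Pisier, 1981).

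## 4 Examples

### 4.1 The cost of each architecture

Take $\kappa=1$ and $d,\gamma\to\infty$, with $\gamma^2d=o(\Gamma)$ and $\log\Gamma=o(d)$. For fixed $a,R>0$, the theorems give the following dimensions.

| Activation | Units per group | Least dimension |
|---|---|---|
| Group ReLU | $d$ | $\sim4\gamma^2d$ |
| Group ReLU on blocks of size $r$, where $r$ divides $d$ | $d$ | $\Theta(\gamma^2d^2/r)$ |
| Elementwise | $d$ | $\Theta(\gamma^2d^2)$ |
| Elementwise | $d^{1+a}$ | $\sim\gamma^2d^2/(2a\log d)$ |
| Elementwise, with $d=o(\gamma)$ | $e^{Rd}$ | $\sim\big(1+(1-e^{-2R})^{-1/2}\big)^2\gamma^2d$ |

At equal width, the elementwise encoder pays the square of the total sparsity $\gamma d$, although it only has to name the groups. In the last row the constant exceeds $4$ for every $R$. With $2^d$ units per group it is about $4.64$.

### 4.2 Encoders outside the model

Two examples show why we restrict attention to one layer of gates that act independently.

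**A second layer.** There is a matrix $M$ with $O(d)$ rows such that $\|v\|\le\|Mv\|_1\le\frac32\|v\|$ on $\mathbb R^d$ (Figiel et al., 1977). Suppose that $3\kappa\gamma\mu\le1$. By (1), $g$ is active exactly when $\|MA_g^Ty\|_1>1/(2\kappa)$. Two ReLU layers compute this test with $O(d)$ units per group. The dictionary that we construct for Corollary 1 satisfies $3\kappa\gamma\mu\le1$, so it also separates one elementwise layer from two. See Xu et al. (2025) for related results on classifying subspaces with a linear readout.

**Competition between units.** Let $\gamma=1$ and $A_g=a_g\otimes I_d$, where the $a_g\in\mathbb R^2$ are pairwise nonparallel unit vectors. Then $A_h^TA_gx_g=\langle a_h,a_g\rangle x_g$, so the entry of $A^Ty$ with the largest magnitude lies in the active group. Keeping only that entry succeeds in dimension $2d$. Our bounds therefore do not extend as stated to TopK activations.

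## 5 Conclusions

We determined the dimension in which a shallow encoder can recover every group support. The Group ReLU saves a factor $d$ over every elementwise activation of the same width, and extra width recovers this factor only at a logarithmic rate. Like the guarantee they examine, our results concern all admissible codes, and they do not limit recovery of a random code with high probability. A logarithmic gap remains when $\log\Gamma$ is much larger than $d$, as it does for scalar features.

## Appendix A: Silent sets and imitation

For $a\in(\mathbb R^d)^{\Gamma-1}$, let $N(a)$ be the sum of the $\gamma$ largest norms $\|a_h\|$. Equivalently, $N(a)=\max_{b\in K_\gamma}\langle a,b\rangle$.

**Proof of Proposition 1.** (a) The vertices of $\{t\in[0,1]^{\Gamma-1}:\sum_ht_h\le j\}$ are $0/1$ vectors. Hence there is a random set $T$ with $|T|\le j$ and $\mathbb P[h\in T]=\|b_h\|$. Put $z_h=b_h/\|b_h\|$ for $h\in T$ and $z_h=0$ otherwise. Then $\mathbb Ez=b$.

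(b) For $j=\gamma$, each value of $z$ is an admissible code in which $g$ is inactive, so the gate is silent at $A_{-g}z$. If the zero set of $\phi$ is convex, the gate is also silent at the mean $A_{-g}b$.

Now let $r=1$, let $u$ be the weight vector, and put $a=A_{-g}^Tu$. Consider the codes that place unit vectors on the $\gamma$ groups where $\|a_h\|$ is largest, and vanish elsewhere. They form a product of spheres, which is connected because $d\ge2$. On this set $\langle a,\cdot\rangle$ takes the values $\pm N(a)$, and hence every value between them. Therefore

$$\phi(t)=0\quad\text{whenever }|t|\le N(a),\tag{6}$$

which proves (b).

(c) By Cauchy–Schwarz, $K_\gamma$ contains the ball of radius $\varrho$. If $\|Pb\|\le\varrho$, the gate is therefore silent at $A_{-g}Pb$. Since $W^TA_{-g}Pb=W^TA_{-g}b$, it is silent at $A_{-g}b$. ∎

**Proof of Proposition 2.** (a) Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $\Pi_{gg}$, viewed also as vectors of $\mathbb R^m$ supported on group $g$. Both $e_j$ and $0$ are admissible, so $A\Pi e_j=Ae_j\ne0$. Thus $\pi_j=\|\Pi e_j\|^2\in(0,1]$.

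Write $\Pi e_j=\pi_je_j+f_j$, where $f_j$ vanishes on group $g$. From $\langle\Pi e_i,\Pi e_j\rangle=\pi_j\delta_{ij}$ we get $\langle f_i,f_j\rangle=\pi_j(1-\pi_j)\delta_{ij}$. From $A\Pi=A$ we get

$$(1-\pi_j)A_ge_j=A_{-g}f_j.$$

Let the $j$-th columns of $X$ and $F$ be $\sqrt{1/\pi_j-1}\,e_j$ and $f_j/\|f_j\|$, with both set to zero if $\pi_j=1$. These matrices have the stated properties.

(b) The numbers $1/(1+q_g)=\operatorname{tr}\Pi_{gg}/d$ have average $\operatorname{rank}(A)/m\le n/m$, which gives the first claim. By Markov's inequality, fewer than $\Gamma/(1+\epsilon)$ of them exceed $(1+\epsilon)n/m$. Likewise, fewer than $\epsilon\Gamma/(1+\epsilon)$ groups have $w_g>(1+1/\epsilon)w$. Some group lies in neither set. ∎

**Proof of Lemma 1.** Put $s=\epsilon/q\le1$ and

$$\psi(\pi)=\log\big(1+s(1/\pi-1)\big)=\log\big(s+(1-s)\pi\big)-\log\pi.$$

This function is convex, because $\psi''(\pi)=\pi^{-2}-(1-s)^2/(s+(1-s)\pi)^2\ge0$. Jensen's inequality gives $\sum_j\psi(\pi_j)\ge d\log(1+\epsilon)$. Hence

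$$\mathbb Ee^{-s\|X\xi\|^2/2}=e^{-\sum_j\psi(\pi_j)/2}\le(1+\epsilon)^{-d/2}.$$

By Markov's inequality, (3) fails with probability at most

$$\exp\Big(\tfrac d2\big[\epsilon(1-\epsilon)-\log(1+\epsilon)\big]\Big)\le e^{-\epsilon^2d/4}.$$

Next put $a=8w'/(\epsilon^2d)$ and $t=\sqrt{2\log(1+a)}$. The function $\xi\mapsto\|M_i\xi\|$ is $1$-Lipschitz and has mean at most $\sqrt r$. By Gaussian concentration, the symmetric convex set $\{\|M_i\xi\|\le\sqrt r+t\}$ has probability at least $1-e^{-t^2/2}=(1+1/a)^{-1}$.

The Gaussian correlation inequality (Royen, 2014) states that an intersection of closed, origin-symmetric convex sets has Gaussian measure at least the product of their measures. So (4) holds with probability at least

$$(1+1/a)^{-w'}\ge e^{-\epsilon^2d/8}.$$

This exceeds the probability that (3) fails. ∎

## Appendix B: Dimension versus width

We use the following consequence of Lemma 1. If $q\ge1$ and $w'\le2w$, then some $\xi$ with $X\xi\ne0$ satisfies

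$$\max_i\|M_i\xi\|\le C_0\sqrt{\frac{k}{qd}}\;\|X\xi\|,\tag{7}$$

where $C_0\ge1$ is an absolute constant. If $k<d$, take $\epsilon=1/2$. The square of the right side of (4) is then at most $2r+4\log(1+64w/d)\le Ck$. If $k=d$, take the coordinate vector with the smallest $\pi_j$. It has $\|X\xi\|^2\ge q$ and $\|M_i\xi\|\le1$.

### Proof of Theorem 1

**First lower bound.** We may assume that $n\le m/4$. Proposition 2(b) with $\epsilon=1$ gives a group $g$ with $q_g\ge m/(4n)\ge1$ and $w_g\le2w$. Take $X$ and $F$ from Proposition 2(a). For any $\xi$ with $X\xi\ne0$, define

$$x_g=\frac{X\xi}{\kappa\|X\xi\|},\qquad b=\frac{F\xi}{\kappa\|X\xi\|},\qquad\text{so that }\ A_gx_g=A_{-g}b.\tag{8}$$

The code whose only nonzero group is $x_g$ is admissible, so some gate labeled $g$ fires at $A_{-g}b$. If $P_i$ are the projectors of these gates, Proposition 1(c) gives

$$\kappa\varrho\,\|X\xi\|<\max_i\|P_iF\xi\|.\tag{9}$$

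Now apply (7) with $M_i=P_iF$. We obtain $\kappa^2\varrho^2q_g\le C_0^2k/d$. Since $q_g\ge\Gamma d/(4n)$, this gives

$$n\ge\frac{\kappa^2\min\{\Gamma,\gamma^2\}\,d^2}{4C_0^2k}\ge c\min\{m,Dd\}.$$

**Second lower bound.** At least $\Gamma/2$ groups have $w_g\le2w$. Fix such a group, and let $M_i$ be the projector onto the range of $A_g^TW_i$ for each of its gates. By (7) with $X=I$ and $q=1$, there is a unit vector $v\in\mathbb R^d$ with $\|M_iv\|\le C_0\sqrt{k/d}$ for all $i$.

Some gate $i$ fires at $A_gv/\kappa$. By Proposition 1(b), $W_i^TA_gv/\kappa$ lies outside the compact convex set $W_i^TA_{-g}K_\gamma$. Separating them gives a vector $u_g$ in the range of $W_i$ with

$$N(A_{-g}^Tu_g)<\frac{\langle A_g^Tu_g,v\rangle}\kappa\le\gamma\eta\,\|A_g^Tu_g\|,\qquad\text{where }\eta=\frac{C_0}{\sqrt D}.$$

Scale $u_g$ so that $v_g=A_g^Tu_g$ is a unit vector. The matrix $(u_g^TA_hv_h)$, indexed by these groups, has rank at most $n$ and unit diagonal. Each row has at most $\gamma-1$ off-diagonal entries of magnitude at least $\eta$.

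Join $g$ and $h$ if either of their two entries is that large. The graph has average degree at most $2\gamma-2$. By Turán's theorem it has an independent set of size $J\ge\Gamma/(4\gamma)\ge\sqrt\Gamma$, where we used $\gamma^2\le D$, $\Gamma\ge D^3$ and $D\ge C$.

Alon (2003, Theorem 9.3) proves that a $J\times J$ matrix with unit diagonal and off-diagonal entries smaller than $\eta$ in magnitude has rank at least $c\log J/(\eta^2\log(1/\eta))$, provided that $J^{-1/2}<\eta<1/2$. Our hypotheses ensure this condition, and we obtain $n\ge cD\log\Gamma/\log D$.

**Upper bound.** We first find at most $w$ matrices $U_i$, each with at most $r$ orthonormal columns, such that

$$\max_i\|U_i^Tv\|\ge\theta_0\|v\|\quad\text{for all }v\in\mathbb R^d,\qquad\theta_0=c\sqrt{k/d}\le1.$$

Splitting the coordinates into $\lceil d/r\rceil\le w$ blocks achieves $\theta_0^2=r/(2d)$. Alternatively, let $j=\min\{d,\lfloor\log_5(w/d)\rfloor\}$ and suppose that $j\ge1$. Split the coordinates into $\lceil d/j\rceil$ blocks of size at most $j$, and take a $\frac12$-net of the unit sphere of each block. This uses at most $d5^j\le w$ vectors and achieves $\theta_0^2=(7/8)^2j/(2d)$. One of the two choices suffices, since $\max\{r,j\}\ge ck$.

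Next let $A_1,\dots,A_\Gamma$ be independent and uniformly distributed among $n\times d$ matrices with orthonormal columns. For unit vectors $u,v$ and $g\ne h$,

$$\mathbb P[|\langle A_gu,A_hv\rangle|>t]\le2e^{-nt^2/2}.$$

Take a union bound over pairs of groups and over $\frac14$-nets of size at most $9^d$. With positive probability, $\mu\le C\sqrt{(d+\log\Gamma)/n}$. So for some $n\le CD(d+\log\Gamma)$ there is a dictionary with

$$\gamma\mu\le\lambda:=\theta_0/(3\kappa).$$

The identity dictionary also has this property, with $n=m$.

Use the gates $\sigma_\lambda(U_i^TA_g^Ty)$, padded with zero columns if needed. By (1), they are silent when $g\notin S$. When $g\in S$, we have $\|A_g^Ty\|\ge2/(3\kappa)$, so some gate receives an input of norm at least $2\lambda$ and fires. ∎

### Proof of Corollary 1

The random dictionary above has $3\kappa\gamma\mu\le1$ in a dimension $n=O(\kappa^2\gamma^2d)$. If $\Gamma/(\kappa^2\gamma^2)$ exceeds a large enough constant, then $n<cm$, with $c$ as in Theorem 1. That theorem then forces $n\ge cDd$, that is, $k=\Omega(d)$. For $r=1$ this means $w=e^{\Omega(d)}$. ∎

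## Appendix C: Exact constants

### Proof of inequality (5)

A Group ReLU block fires exactly when the squared norm of its input exceeds $\lambda^2$, so it suffices to treat quadratic rules. We may assume that $q:=m/n-1>0$.

By Proposition 2, some group $g_0$ has an eigenvalue with $1/\pi_j-1\ge q$. The corresponding columns of $X$ and $-F$ form a nonzero vector $\nu\in\ker A$ with $\|\nu_{-g_0}\|\le\|\nu_{g_0}\|/\sqrt q$. Hence

$$\|\nu\|_{2,1}\le\big(1+\sqrt{\Gamma/q}\big)\max_h\|\nu_h\|.$$

Let $g$ attain the maximum, scale $\nu$ so that $\|\nu_g\|=1/\kappa$, and put $b=-\nu_{-g}$. Then

$$A_g\nu_g=A_{-g}b,\qquad\max_h\|b_h\|\le1,\qquad\|b\|_{2,1}\le\kappa^{-1}\sqrt{\Gamma/q}.$$

Suppose that $\sqrt{\Gamma/q}\le2\kappa(\gamma-1)$. Then $b/2\in K_{\gamma-1}$, so $b/2=\mathbb Ez$ for a random vector $z$ as in Proposition 1(a). Consider

$$y_0=A_{-g}z,\qquad y_1=A_g\nu_g-A_{-g}z=2\,\mathbb Ey_0-y_0.$$

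Both come from admissible codes, and $g$ is active only in the second. Thus $Q_g(y_0)\le0<Q_g(y_1)$ always. But $y_0$ and $y_1$ have the same mean and covariance, so $\mathbb EQ_g(y_0)=\mathbb EQ_g(y_1)$. This contradiction shows that $q<\Gamma/(4\kappa^2(\gamma-1)^2)$. Since $1/n=(1+q)/m$, inequality (5) follows. ∎

### Notation for the asymptotic statements

Take $\theta$ as in Theorem 3, or $\theta=1$ for the Group ReLU, and put

$$\alpha=\frac\theta{1+\theta},\qquad q^*=\frac{\Gamma\alpha^2}{\kappa^2\gamma^2}.$$

Note that $(1-\alpha)\theta=\alpha$. Both theorems assert that the optimal $n$ satisfies $m/n\sim1+q^*$.

For Theorem 3, passing to subsequences leaves two regimes.

- **Regime I:** $\log w=o(d)$. Then $\theta\to0$, $\alpha\sim\theta$ and $\theta^2d\sim2\log(w/d)$.
- **Regime II:** $\log w\ge Rd$ for a fixed $R>0$, $\log w=o(\gamma)$ and $\gamma^2=o(\Gamma)$. Then $\theta$ is bounded away from zero and $\gamma\to\infty$.

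In both regimes $\theta^2d\to\infty$. We fix $\epsilon\in(0,1/10)$, let $d\to\infty$, and finally let $\epsilon\to0$.

### Lower bound in Theorem 3

Choose $g$ by Proposition 2(b), so that $m/n\le(1+\epsilon)(1+q_g)$ and $w_g\le2w/\epsilon$. It suffices to show that $q_g\le\epsilon+(1+C\epsilon)q^*$ for large $d$. We may assume that $q_g\ge\epsilon$.

**Regime I.** Inequality (9) holds for every group. Combine it with Lemma 1 for $M_i=P_iF$. The square of the right side of (4) is at most $(1+o(1))\theta^2d$, and $\varrho^{-2}\le1+\Gamma/\gamma^2$. Therefore

$$q_g\le\frac{(1+o(1))\,\theta^2}{(1-\epsilon)\kappa^2}\Big(1+\frac\Gamma{\gamma^2}\Big)=o(1)+\frac{1+o(1)}{1-\epsilon}\,q^*.$$

**Regime II.** Here we also use the other active groups to cancel part of the signal. Suppose for a contradiction that

$$q_g\ge\frac{1+\epsilon}{(1-\epsilon)(1-3\epsilon)^2}\,q^*.\tag{10}$$

*Splitting the weights.* Let $u_i$ be the weights of the units labeled $g$, and put $a_i=A_{-g}^Tu_i$. Let $t_i$ be the $\gamma$-th largest group norm of $a_i$. Obtain $\ell_i$ from $a_i$ by rescaling every group of norm greater than $t_i$ to have norm $t_i$. Then

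$$\|\ell_i\|\le t_i\sqrt\Gamma,\qquad N(a_i)=\gamma t_i+\|a_i-\ell_i\|_{2,1}.\tag{11}$$

*Choosing the signal.* Let $\xi\in\mathbb R^d$ be standard Gaussian. For a unit vector $v$ and $t\in[0,1]$,

$$\mathbb P\big[|\langle v,\xi\rangle|>t\|\xi\|\big]\le(1-t^2)^{(d-1)/2}.$$

Indeed, $1-\langle v,\xi\rangle^2/\|\xi\|^2$ has density proportional to $s^{(d-3)/2}(1-s)^{-1/2}$, and substituting $s=(1-t^2)s'$ in its integral over $[0,1-t^2]$ gives the bound.

We claim that, with probability tending to one,

$$|\langle F^T\ell_i,\xi\rangle|\le(1+\epsilon)\theta\,\|\ell_i\|\,\|\xi\|\quad\text{for all }i.\tag{12}$$

This is trivial if $(1+\epsilon)\theta\ge1$. Otherwise, Bernoulli's inequality bounds the failure probability by

$$w_g(1-\theta^2)^{(1+\epsilon)^2(d-1)/2}\le w_g\,(d/w)^{1+\epsilon}$$

for large $d$. This tends to zero because $w\ge e^{Rd}$.

Fix a vector $\xi$ that satisfies (3), (12) and $\|\xi\|^2\le(1+\epsilon)d$. Define $x_g$ and $b$ by (8), and put $\Delta=\sqrt\Gamma\,\|\xi\|/(\kappa\|X\xi\|)$. By (10)–(12),

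$$\alpha\Delta\le(1-3\epsilon)\gamma,\qquad\|b\|_{2,1}\le\sqrt\Gamma\,\|b\|\le\Delta,\qquad|\langle\ell_i,b\rangle|\le(1+\epsilon)\theta\Delta t_i.\tag{13}$$

In particular, $\|b\|\le\gamma/(\alpha\sqrt\Gamma)\le1$ for large $d$.

*Choosing the interference.* Include each $h\ne g$ in a set $T$ independently with probability $\alpha\|b_h\|$. Put $z_h=b_h/\|b_h\|$ for $h\in T$ and $z_h=0$ otherwise. Then $\mathbb Ez=\alpha b$ and $\mathbb E|T|\le(1-3\epsilon)\gamma$. By Chebyshev's inequality, $|T|\le\gamma-1$ with probability tending to one.

The variable $\langle\ell_i,z-\alpha b\rangle$ is a sum of independent centered terms bounded by $t_i$, with total variance at most $\gamma t_i^2$. Bernstein's inequality gives

$$\mathbb P\big[|\langle\ell_i,z-\alpha b\rangle|>\epsilon\gamma t_i\big]\le2e^{-\epsilon^2\gamma/3}.$$

Since $w_g=e^{o(\gamma)}$, we can fix $z$ such that $|T|\le\gamma-1$ and none of these events occurs.

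*No unit fires.* By (13) and the identity $(1-\alpha)\theta=\alpha$,

$$|\langle\ell_i,b-z\rangle|\le(1-\alpha)|\langle\ell_i,b\rangle|+\epsilon\gamma t_i\le\big[(1+\epsilon)(1-3\epsilon)+\epsilon\big]\gamma t_i\le\gamma t_i.$$

Every group of $b-z$ has norm at most $1$, so $|\langle a_i-\ell_i,b-z\rangle|\le\|a_i-\ell_i\|_{2,1}$. Together with (11), this gives $|\langle a_i,b-z\rangle|\le N(a_i)$. By (6), every unit labeled $g$ is silent at

$$A_{-g}(b-z)=A_gx_g-A_{-g}z.$$

This observation comes from an admissible code in which $g$ is active, a contradiction. ∎

### Upper bounds in Theorems 2 and 3

**Covering the sphere.** For Theorem 3, we need at most $w$ unit vectors $v_i$ such that

$$\max_i\langle v_i,v\rangle\ge(1-\epsilon)\theta\,\|v\|\quad\text{for all }v\in\mathbb R^d.\tag{14}$$

Put $t=(1-\epsilon)\theta$. Since $\theta^2d\to\infty$, we have $(t+d^{-1/2})^2\le(1-\epsilon)\theta^2$ for large $d$. A coordinate of a uniform point on the sphere has density at least $c\sqrt d\,(1-s^2)^{d/2}$ at $s$. Integrating over $[t,t+d^{-1/2}]$ shows that the cap on which this coordinate is at least $t$ has measure at least

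$$c\big(1-(1-\epsilon)\theta^2\big)^{d/2}\ge c(1-\theta^2)^{(1-\epsilon)d/2}=c(d/w)^{1-\epsilon}=:\tau.$$

The $\varepsilon$-net theorem (Blumer et al., 1989) states that, for any probability measure on $\mathbb R^d$, some set of at most $C(d/\tau)\log(2/\tau)$ points in its support meets every halfspace of measure at least $\tau$. Here this number is $O(d(w/d)^{1-\epsilon}\log(w/d))=o(w)$, which proves (14).

**The dictionary.** If $q^*\le\epsilon$, use $A=I$ with threshold zero. This gives $m/n=1\ge(1+q^*)/(1+\epsilon)$. Otherwise, set

$$n=\Big\lceil\frac m{1+(1-2\epsilon)^2q^*}\Big\rceil,\qquad p=\frac nm,\qquad s=\gamma\sqrt{\frac{1-p}{p\,\Gamma}}\le\frac{(1-2\epsilon)\alpha}\kappa.$$

Then $1-p$ is bounded away from zero. Moreover,

$$\frac nd\ge\frac\Gamma{1+q^*}\ge\frac\epsilon{1+\epsilon}\cdot\frac{\gamma^2}{\alpha^2}\to\infty,$$

because in every case $\alpha\to0$ or $\gamma\to\infty$.

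Let $V=[V_1\ \cdots\ V_\Gamma]$ consist of $n$ rows of a uniformly random $m\times m$ orthogonal matrix, and put $\Pi=V^TV$. We use the following standard estimate (Vershynin, 2018, Lemma 5.3.2). If $\zeta$ is uniform on the unit sphere of $\mathbb R^J$ and $P$ is a projector of rank $j$, then for every $\eta>0$,

$$\mathbb P\Big[\big|\|P\zeta\|-\sqrt{j/J}\big|>\eta\sqrt{j/J}\Big]\le2e^{-c\eta^2j}.\tag{15}$$

Apply (15) with $j=n$ to a $\frac14$-net in each group. Since $d+\log\Gamma=o(n)$, with probability tending to one,

$$\max_g\|\Pi_{gg}/p-I\|=o(1).\tag{16}$$

Now fix a unit vector $v$ supported on group $g$, and a set $T$ of $\gamma$ other groups. Write

$$\Pi v=\beta v+\sqrt{\beta(1-\beta)}\,\zeta,\qquad\beta=v^T\Pi v.$$

By rotation invariance, $\zeta$ is uniform on the unit sphere of $v^\perp$. On the event (16), $\beta(1-\beta)\sim p(1-p)$ uniformly in $v$. Apply (15) to the projector onto the $\gamma d$ coordinates in $T$. On (16), and outside a further event of probability $2e^{-c\eta^2\gamma d}$, we obtain

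$$\frac{\sqrt\gamma}p\,\|\Pi_{Tg}v\|\le(1+\eta)(1+o(1))\,s.$$

There are at most $\Gamma^{\gamma+1}=e^{o(\gamma d)}$ pairs $(g,T)$, and $w=e^{o(\gamma d)}$. Union bounds therefore give a matrix $V$ that satisfies (16) and, for all $g$, $T$ and $i$,

$$\frac{\sqrt\gamma}p\,\|\Pi_{Tg}v_i\|\le(1+o(1))s,\qquad\frac{\sqrt\gamma}p\,\|\Pi_{Tg}\|\le Ls.\tag{17}$$

For the second inequality we use a $\delta$-net of size at most $(3/\delta)^d$, at the cost of a factor $1/(1-\delta)$. Taking $\delta=1/2$ and $\eta$ a large constant gives $L=O(1)$. If $\gamma\to\infty$, taking $\delta=1/\gamma$ and letting $\eta\to0$ slowly gives $L=1+o(1)$. In every case, $L\alpha=\alpha+o(1)$.

Define $A_g=V_g\Pi_{gg}^{-1/2}$. These groups have orthonormal columns.

**The encoders.** Let $y=Ax$ with $x$ admissible, and put $x'_h=(\Pi_{hh}/p)^{-1/2}x_h$. By (16), $\|x_h'\|=(1+o(1))\|x_h\|$ uniformly. Choose a set $T\supseteq S\setminus\{g\}$ of $\gamma$ groups other than $g$. Then

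$$\hat x_g:=\frac{V_g^Ty}{\sqrt p}=\frac{\Pi_{gg}x'_g}p+\frac{\Pi_{gT}x'_T}p,\qquad\|x_T'\|\le(1+o(1))\sqrt\gamma.$$

If $g\notin S$, then (17) gives

$$|\langle v_i,\hat x_g\rangle|\le(1+o(1))s,\qquad\|\hat x_g\|\le(L+o(1))s.$$

If $g\in S$, then

$$\|\hat x_g\|\ge\frac{1-o(1)}\kappa-(L+o(1))s\ge\frac{1-\alpha-o(1)}\kappa.$$

Set $\lambda=(1-\frac32\epsilon)\alpha/\kappa$. For Theorem 3, use the units $\operatorname{ReLU}(\langle v_i,\hat x_g\rangle-\lambda)$. For large $d$ they are silent when $g\notin S$. When $g\in S$, (14) and the identity $(1-\alpha)\theta=\alpha$ give

$$\max_i\langle v_i,\hat x_g\rangle\ge(1-\epsilon-o(1))\,\alpha/\kappa>\lambda.$$

For Theorem 2, we have $\alpha=1/2$, $L=1+o(1)$ and $\|A_g^Ty\|=(1+o(1))\|\hat x_g\|$. So for large $d$, the tied block $\sigma_\lambda(A_g^Ty)$ fires exactly when $g\in S$.

In both cases $m/n\sim1+(1-2\epsilon)^2q^*$. Letting $\epsilon\to0$ matches the lower bounds and completes the proofs of Theorems 2 and 3. ∎
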